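\documentclass[aps,pra,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathscr E}
\newcommand{\TT}{\mathcal T}
\newcommand{\DD}{\mathcal D}
\newcommand{\WW}{\mathbb W}
\newcommand{\X}{\mathsf X}
\newcommand{\bc}{\mathbf c}
\newcommand{\eps}{\varepsilon}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}
\title{Quasi-periodic turnpikes in attractive quadratic mean field games on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the players of a mean field game attract each other, equilibria need not be unique and need not settle into a stationary state. We determine what they do instead in the quadratic game on a circle, with a linear local attraction of arbitrary strength and no external potential.

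We first classify the equilibria defined for all times. They fill invariant tori carrying linear flows, possibly with homoclinic orbits, and the tori are in bijection with a family of planar trees of prescribed half-plane capacity. We then show that every finite horizon equilibrium stays close to one of these invariant sets outside two boundary layers, whose length does not depend on the horizon or on the initial and final data. The uniform state is the only turnpike exactly when the dimensionless coupling is at most $\pi^2$.

Finally, every equilibrium agrees, up to errors exponentially small in the distance to the time boundaries, with an orbit of a finite dimensional integrable system. Away from an explicit critical family, which contains the non-uniform stationary states, this orbit can be taken to be a quasi-periodic equilibrium defined for all times.
\end{abstract}
\maketitle

\section{Introduction}

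Mean Field Games \cite{LL,HMC} describe the Nash equilibria of a large population through a forward equation for the density of agents and a backward equation for their value function. When agents dislike crowds, long games are well understood. The equilibrium is unique, and it remains exponentially close to a stationary state except near the initial and final times \cite{CLLP}. This is the turnpike property.

For agents who like crowds, Ullmo, Swiecicki and Gobron \cite{USG} proposed a picture based on the non-linear Schr\"odinger equation in imaginary time. A Gaussian ansatz reduces the game to a Hamiltonian system with a few degrees of freedom, whose fixed points organize the long horizon limit. They left open the role of periodic, ``breathing'' solutions, and they suggested inverse scattering as a way to go further.

The rigorous results we know of are local, or need a weak attraction. Cirant and Porretta \cite{CP} extended the turnpike property to mildly non-monotone couplings. Oscillating and time-periodic equilibria were obtained by bifurcation in \cite{Ci,CN}. Stability near a given stationary state is studied in \cite{CC,CDB}, and a spectral threshold for convolution couplings in \cite{Ka}. Cirant and De Bernardi \cite{CDB} single out as open the global behavior in the presence of several stationary states. On the integrable side, Bonnemain, Gobron and Ullmo \cite{BGU} gave a Lax pair and conserved quantities for the linear coupling in one dimension, and identified the forward-backward structure as an obstacle to using them. Some particular boundary value problems on the line have been solved in connection with the KPZ equation \cite{KLD,Ts}.

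Our aim is to describe the long horizon behavior of \emph{all} equilibria, at \emph{any} strength of the attraction, for the linear local coupling on a circle without external potential. We do not try to solve the boundary value problem. We show that the positivity of the density, propagated from both ends of the time interval, leaves only finitely many degrees of freedom in the middle. A differential Harnack inequality implies that a B\"acklund transformation preserves positivity at the price of a fixed loss of time. Iterating it attaches a self-adjoint Jacobi matrix to each equilibrium, and periodicity in space then forces this matrix to be almost finite-gap.

Several ingredients are classical. The Harnack inequality is modeled on that of Li and Yau \cite{LY}. The Toda lattice is a known chain of B\"acklund transformations of the Schr\"odinger system (see \cite{LSY}). The use of conformal maps to encode periodic spectra goes back to Marchenko and Ostrovskii \cite{MO}, and we rely on the theory of finite-gap solutions \cite{Te,Mu}.

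The article is organized as follows. Section~\ref{sec:results} introduces the game and states the results. Section~\ref{sec:toda} derives the Harnack inequality and the Jacobi matrix, and section~\ref{sec:finitegap} recalls what we need on finite-gap solutions. The next two sections treat the long horizon limit: section~\ref{sec:longI} contains the classification and the turnpike theorem, and section~\ref{sec:longII} the exponential estimates. Routine identities are checked in the appendix.

\section{The game and its turnpikes}\label{sec:results}

\subsection{Schr\"odinger form of the game}

Agents move on a circle of length $L$ according to $dX_t=a_t\,dt+\sigma\,dW_t$. They pay $\frac\mu2a_t^2-g\,m(X_t,t)$ per unit time, where $m$ is their probability density and $g>0$. The equilibrium equations are
\[
\partial_tu-\frac{(\partial_xu)^2}{2\mu}+\frac{\sigma^2}2\partial_x^2u=gm,\qquad
\partial_tm-\frac1\mu\partial_x(m\,\partial_xu)-\frac{\sigma^2}2\partial_x^2m=0 .
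\]
We rescale $x$, $t$ and $m$ by the factors $1/L$, $\sigma^2/2L^2$ and $gL^2/\mu\sigma^4$, and set $\Phi=e^{-u/\mu\sigma^2}$ and $\Gamma=m/\Phi$ as in \cite{USG}. On $\R/\Z$ we get
\begin{equation}\label{eq:NLS}
\Gamma_t=\Gamma_{xx}+2m\Gamma,\qquad -\Phi_t=\Phi_{xx}+2m\Phi,\qquad m=\Phi\Gamma,
\end{equation}
with a single parameter
\[
\kappa=\int_0^1m\,dx=\frac{gL}{\mu\sigma^4}.
\]

An \emph{equilibrium} on an open time interval is a smooth positive solution of \eqref{eq:NLS} of mass $\kappa$, up to the change $(\Phi,\Gamma)\to(c\Phi,\Gamma/c)$. It is \emph{eternal} if the interval is $\R$. We impose no boundary condition in time. Our results therefore cover every classical solution of the game, for every initial density and every final cost, including final costs that depend on the density.

The \emph{state} at time $t$ is $\Xi(t)=(m,b)(\cdot,t)$, where $b=\Gamma_x/\Gamma$. It determines the optimal drift $2(m_x/m-b)$, and it obeys
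\begin{equation}\label{eq:mb}
m_t=(2mb-m_x)_x,\qquad b_t=(b_x+b^2+2m)_x .
\end{equation}
Conversely, a solution of \eqref{eq:mb} with $m>0$ gives back $\Gamma$ through $d\log\Gamma=b\,dx+(b_x+b^2+2m)\,dt$. It is an equilibrium if it is $1$-periodic with $\int b=0$ and $\int m=\kappa$. We fix an integer $r\ge0$ and measure states in the norm $\|\cdot\|$ of $C^r([0,1])$.

\subsection{Antennas}

An \emph{antenna} is a vertical mast with horizontal arms at heights multiple of $\pi$:
\[
K=[0,ih]\ \cup\bigcup_{1\le j\le h/\pi}[\,i\pi j-l_j^-,\ i\pi j+l_j^+\,],\qquad h>0,\quad l_j^\pm\ge0 .
\]
We call $K$ \emph{critical} if $h\in\pi\Z$. We call it \emph{flat-topped} if it is critical and both arms at height $h$ are non-zero. Let $d(K)$ be the number of non-zero arms, minus one if $K$ is flat-topped.

Let $\HH$ be the upper half-plane. There is a unique conformal map $\theta_K:\HH\to\HH\setminus K$ with an expansion
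\[
\theta_K(z)=\frac z2-\frac{\capa K}{z}+O(z^{-2})\qquad(z\to\infty).
\]
The number $\capa K$ is twice the half-plane capacity of $K$. It is continuous in $h$ and the arm lengths, strictly increasing under inclusion, and equal to $h^2$ for a bare mast \cite[Ch.~3]{La}.

\subsection{Main results}

Let $\EE$ be the set of states taken by eternal equilibria.

\begin{theorem}[Eternal equilibria]\label{th:class}
Let $\kappa>0$. An eternal equilibrium is determined by its state at one time. The set $\EE$ is the disjoint union of non-empty compact invariant sets $\EE_K$, one for each antenna $K$ with $\capa K=\kappa$, and it is compact.
\begin{enumerate}
\item[(a)] $\EE_K$ contains an invariant torus $\TT_K$ of dimension $d(K)$, on which the time evolution is a linear flow. If $d(K)\ge2$, no orbit of $\TT_K$ is stationary or a traveling wave.
\item[(b)] If $K$ is not flat-topped, then $\EE_K=\TT_K$. If it is, any other orbit of $\EE_K$ tends to $\TT_K$ as $t\to\pm\infty$.
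\end{enumerate}
\end{theorem}

\begin{theorem}[Turnpike]\label{th:turn}
For each $\eps>0$ there is a time $\tau_\eps$, depending only on $\eps,\kappa,r$, with the following property. To every equilibrium on $(0,T)$ one can attach a single antenna $K$ of capacity $\kappa$ such that, for every $t_0\in[\tau_\eps,T-\tau_\eps]$, some eternal equilibrium $\Xi^e$ in $\EE_K$ satisfies
\[
\|\Xi(t)-\Xi^e(t)\|\le\eps\qquad\text{for } |t-t_0|\le1/\eps .
\]
\end{theorem}

A \emph{finite-gap solution of genus $d$} is a solution of \eqref{eq:mb} read off linearly from an orbit of two explicit commuting polynomial vector fields on $\R^{3d+2}$ (section~\ref{sec:finitegap}). It need not be exactly periodic in $x$, nor defined for all times.

\begin{theorem}[Exponential turnpike]\label{th:exp}
(a) There are $C,\gamma,\tau_*>0$, depending only on $\kappa$ and $r$, such that every equilibrium on $(0,T)$, $T>2\tau_*$, satisfies
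\begin{equation}\label{eq:exp}
\|\Xi(t)-\Xi^\circ(t)\|\le C\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big),\qquad \tau_*\le t\le T-\tau_*,
\end{equation}
for some finite-gap solution $\Xi^\circ$ on $[0,1]\times[\tau_*,T-\tau_*]$ of genus at most $2\sqrt\kappa/\pi$.

(b) Suppose that $\Xi(T/2)$ is at distance at least $\delta>0$ from every $\EE_K$ with $K$ critical. Then \eqref{eq:exp} holds with $\Xi^\circ$ a quasi-periodic eternal equilibrium, and with constants depending also on $\delta$.
\end{theorem}

\begin{corollary}
If $\kappa\le\pi^2$, the uniform state $(\kappa,0)$ is the only eternal equilibrium, and so is the turnpike of all equilibria. If $\kappa<\pi^2$, \eqref{eq:exp} holds for all equilibria with $\Xi^\circ=(\kappa,0)$.

If $\kappa>\pi^2$, let $n_\kappa$ be the number of integers $j\ge1$ with $\pi j<\sqrt\kappa$. All tori have dimension at most $2n_\kappa$, and there is a $2n_\kappa$-parameter family of non-critical tori of this dimension.
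\end{corollary}

\begin{proof}
We have $h^2\le\capa K$, with equality only for the bare mast, so arms can only sit at heights $\pi j<\sqrt\kappa$. For $\kappa\le\pi^2$ only the bare mast remains. Its torus is a point, and it is not critical if $\kappa<\pi^2$. For $\kappa>\pi^2$, choose $2n_\kappa$ small positive arm lengths and adjust $h\in(\pi n_\kappa,\sqrt\kappa)$ so that $\capa K=\kappa$.
\end{proof}

\section{From the Schr\"odinger system to the Toda lattice}\label{sec:toda}

\subsection{A Harnack inequality}

Set $w^+=(\log\Gamma)_{xx}+m$ and $w^-=(\log\Phi)_{xx}+m$. Both have integral $\kappa$. From \eqref{eq:mb}, the function $w=w^+=b_x+m$ satisfies
\begin{equation}\label{eq:w}
w_t=w_{xx}+2bw_x+2w(w-m).
\end{equation}
Statements on $w^-$ follow by exchanging $\Phi$ and $\Gamma$ and reversing time.

\begin{lemma}\label{lem:harnack}
Every equilibrium on $(0,T)$ satisfies
\begin{equation}\label{eq:harnack}
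w^+\ge-\frac1{2t},\qquad w^-\ge-\frac1{2(T-t)} .
\end{equation}
For $1\le t\le T-1$, the functions $\log m$ and $b$ and each of their derivatives are bounded by constants depending only on $\kappa$. In particular, any sequence of equilibria on intervals exhausting $\R$ has a subsequence converging in $C^\infty_{\rm loc}$ to an eternal equilibrium.
\end{lemma}

\begin{proof}
For $t_0>0$, the function $w+1/(2(t-t_0))$ is positive just after $t_0$. At a first zero we would have $w<0$, $w_x=0$ and $w_{xx}\ge0$, hence $w_t>2w^2=1/(2(t-t_0)^2)$. The function would then be increasing in time at that point, which is impossible. Letting $t_0\to0$ gives \eqref{eq:harnack}.

Thus $b_x\ge-m-1/(2t)$. Since $b$ is periodic with zero mean, $|b|\le\kappa+1/(2t)$. In the same way $|\Phi_x/\Phi|\le\kappa+1/(2(T-t))$. Away from $t=0$ and $t=T$, this bounds $(\log m)_x$, and then $\log m$ since the mass is fixed.

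Normalize $\int\log\Gamma\,dx=0$ at a time $t_0\in[1,T-1]$. The derivative $\frac d{dt}\int\log\Gamma=\int(b^2+2m)$ is bounded, so $\log\Gamma$ and $\log\Phi$ are bounded for $|t-t_0|\le1/2$. There, $\Gamma$ and $\Phi$ solve a forward and a backward heat equation with bounded right hand sides. Iterating the interior parabolic estimates bounds all derivatives.
\end{proof}

\subsection{The Jacobi matrix of an equilibrium}

On any time interval where $w^+>0$, the pair
\begin{equation}\label{eq:backlund}
\Gamma_1=w^+\Gamma,\qquad \Phi_1=1/\Gamma
\end{equation}
is again an equilibrium, with density $w^+$ and the same mass $\kappa$ (see the appendix). The inverse transformation is $\Phi_{-1}=w^-\Phi$, $\Gamma_{-1}=1/\Phi$.

\begin{lemma}\label{lem:pos}
There is $\tau=\tau(\kappa)$ such that every equilibrium on $(0,T)$ has $w^\pm>0$ for $\tau\le t\le T-\tau$.
\end{lemma}

\begin{proof}
For an eternal equilibrium, \eqref{eq:harnack} gives $w^\pm\ge0$. Since $\int w^\pm=\kappa>0$, the strong maximum principle applied to \eqref{eq:w} gives $w^\pm>0$. The lemma follows by contradiction from the compactness in Lemma~\ref{lem:harnack}.
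\end{proof}

We can therefore iterate. The $n$-th transform $(\Phi_n,\Gamma_n)$, $n\in\Z$, is an equilibrium on $(|n|\tau,T-|n|\tau)$, and $\Phi_n=1/\Gamma_{n-1}$. Lemma~\ref{lem:harnack} applies to its state $(m_n,b_n)$ with constants independent of $n$. By construction
\[
m_n=\Gamma_n/\Gamma_{n-1},\qquad \partial_x\log\Gamma_n=b_n,\qquad \partial_t\log\Gamma_n=b_n^2+m_n+m_{n+1},
\]
and therefore
\begin{equation}\label{eq:toda}
\begin{aligned}
\partial_xb_n&=m_{n+1}-m_n,& \partial_tb_n&=m_{n+1}(b_{n+1}+b_n)-m_n(b_n+b_{n-1}),\\
\partial_xm_n&=m_n(b_n-b_{n-1}),\quad& \partial_tm_n&=m_n(b_n^2-b_{n-1}^2+m_{n+1}-m_{n-1}).
\end{aligned}
\end{equation}
These are the first two flows of the Toda hierarchy. They act on the Jacobi matrix $J$ with entries $J_{nn}=b_n$ and $J_{n,n-1}=J_{n-1,n}=a_n:=\sqrt{m_n}$. Conversely, for any solution of \eqref{eq:toda}, the pair $(m_0,b_0)$ solves \eqref{eq:mb}.

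An eternal equilibrium thus defines a bounded Jacobi matrix on $\ell^2(\Z)$. A finite horizon equilibrium defines, at time $t$, a finite one whose size is proportional to
\[
\rho(t)=\min(t,T-t).
\]
In both cases $|b_n|\le\Lambda/2$ and $a_n\le\Lambda/4$ for some $\Lambda=\Lambda(\kappa)$, so that $\|J\|\le\Lambda$.

\subsection{Lax pair and Weyl functions}

System \eqref{eq:NLS} is the compatibility condition of $Y_x=UY$ and $Y_t=VY$, where (compare \cite{BGU})
\[
U=\begin{pmatrix}z/2&-\Gamma\\ \Phi&-z/2\end{pmatrix},\qquad
V=\begin{pmatrix}z^2/2+m&-z\Gamma-\Gamma_x\\ z\Phi-\Phi_x&-z^2/2-m\end{pmatrix}.
\]
Let $M(x,t;z)$ be the transfer matrix of $Y_x=UY$ from $x$ to $x+1$. It is entire in $z$, real for real $z$, and has determinant one. For an equilibrium, $M_x=[U,M]$ and $M_t=[V,M]$. Hence the \emph{discriminant} $\Delta(z)=\frac12\operatorname{tr}M$ is independent of $(x,t)$. It depends continuously on the state.

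Write $U_n,V_n$ for the matrices of the $n$-th transform. Then
\begin{equation}\label{eq:D}
D_n=\begin{pmatrix}z-b_n&-\Gamma_n\\ 1/\Gamma_n&0\end{pmatrix}
\quad\text{satisfies}\quad
\begin{aligned}\partial_xD_n&=U_{n+1}D_n-D_nU_n,\\ \partial_tD_n&=V_{n+1}D_n-D_nV_n .\end{aligned}
\end{equation}
In particular all transforms have the same discriminant.

Restrict $J$ to the sites $-N\le n<N$, where $N\le\infty$, and put $G_{jk}=(z-J)^{-1}_{jk}$. Let $G^+$ be the $(0,0)$ entry of the resolvent of the block $n\ge0$, and $G^-$ the $(-1,-1)$ entry of the resolvent of the block $n<0$. Define
\begin{equation}\label{eq:Sigma}
Y^-=\binom{1}{\Phi G^-},\qquad Y^+=\binom{\Gamma G^+}{1},\qquad
\Sigma=\begin{pmatrix}1+2a_0G_{0,-1}&-2\Gamma G_{00}\\ 2\Phi G_{-1,-1}&-1-2a_0G_{0,-1}\end{pmatrix}.
\end{equation}
The Schur complement formula gives
\[
(G_{00},\,G_{-1,-1},\,G_{0,-1})=\frac{(G^+,\,G^-,\,a_0G^+G^-)}{1-mG^+G^-},
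\]
from which $\Sigma Y^-=Y^-$ and $\Sigma Y^+=-Y^+$. Let $z$ range over a compact set disjoint from $[-\Lambda,\Lambda]$. All these Green functions are then bounded, uniformly in $N$. So are $1/G^\pm$ and $1/G_{00}$, by their continued fraction expansions. Hence $\det(Y^-,Y^+)=G^+/G_{00}$ is bounded away from zero.

\begin{lemma}\label{lem:weyl}
Consider a solution of \eqref{eq:toda} on the sites $|n|\le N+1$, not necessarily periodic, with the above bounds. Let $z$ range over a compact set disjoint from $[-\Lambda,\Lambda]$, and let $\Gamma$ be bounded above and below. Then, for some $c>0$,
\begin{equation}\label{eq:weyl}
(U-\partial_x)Y^\mp=\pm\Big(\frac z2-mG^\mp\Big)Y^\mp+O(e^{-cN}),
\end{equation}
and $(V-\partial_t)Y^\mp$ is within $O(e^{-cN})$ of a multiple of $Y^\mp$. For $N=\infty$ the errors vanish, so that $\Sigma_x=[U,\Sigma]$ and $\Sigma_t=[V,\Sigma]$.
\end{lemma}

\begin{proof}
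Let $G_N^+=0$ and $G_n^+=1/(z-b_n-m_{n+1}G_{n+1}^+)$, so that $G^+=G_0^+$. With $v_n=\Gamma_nG_n^+$, the matrix $D_n$ maps the line through $(v_n,1)$ to the line through $(v_{n+1},1)$. This M\"obius relation has $\partial v_n/\partial v_{n+1}=(G_n^+)^2$.

For $(\partial,X)=(\partial_x,U_n)$ or $(\partial_t,V_n)$, consider the defect in the Riccati equation,
\[
\mathcal R_n=\partial v_n-(X_{11}-X_{22})v_n-X_{12}+X_{21}v_n^2 .
\]
By \eqref{eq:D}, $\mathcal R_n=(G_n^+)^2\mathcal R_{n+1}$. Moreover $\mathcal R_N$ equals $\Gamma_N$ or $(z+b_N)\Gamma_N$. Thus $\mathcal R_0/\Gamma$ is a bounded multiple of
\[
\prod_{n=0}^{N-1}m_{n+1}(G_n^+)^2=m_N\big[(z-J_{[0,N-1]})^{-1}_{0,N-1}\big]^2 .
\]
This resolvent entry is $O(e^{-cN})$. Indeed, polynomials in $J_{[0,N-1]}$ of degree less than $N-1$ have a vanishing $(0,N-1)$ entry, and such polynomials approximate $\lambda\mapsto1/(z-\lambda)$ on $[-\Lambda,\Lambda]$ at a geometric rate.

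This proves the claims on $Y^+$. Those on $Y^-$ follow from the symmetry $(\Phi,\Gamma,x,t,n)\to(\Gamma,\Phi,-x,-t,-1-n)$. The case $N=\infty$ is obtained by passing to the limit.
\end{proof}

It will be convenient to conjugate by $\operatorname{diag}(1,2\Gamma)$, an operation we denote by a hat. Then $\hat\Sigma_{12}=-G_{00}$ and $\hat\Sigma_{21}=4mG_{-1,-1}$. In this gauge the two Lax matrices have $(1,2)$ entry $-k$, with
\begin{equation}\label{eq:k}
k=\tfrac12\quad\text{for }\partial_x,\qquad k=\tfrac12(z+b)\quad\text{for }\partial_t .
\end{equation}

\section{Finite-gap solutions}\label{sec:finitegap}

The material of this section is classical \cite{Mu,Te}. We put it in the form needed below.

\subsection{Polynomial flows}

For $d\ge0$, let $\WW_d\simeq\R^{3d+2}$ be the space of real polynomial matrices
\[
W=\begin{pmatrix}A&-P\\ Q&-A\end{pmatrix},\qquad A=z^{d+1}+\alpha z^d+\dots,\quad P=z^d+pz^{d-1}+\dots,\quad Q=qz^d+\dots,
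\]
with $p=0$ if $d=0$. Put $R=A^2-PQ$, $m(W)=q/4$ and $b(W)=p-\alpha$. Note that $R$ determines $\alpha$.

For $s\in\R^d$, let $k$ be the polynomial of degree less than $d$ such that $2k/P=\sum_is_iz^{-i}+O(z^{-d-1})$. Define a polynomial vector field $\X_s$ on $\WW_d$ by
\[
\dot P=-2\,(kA\bmod P),\qquad \dot A=-(kQ\bmod P),\qquad P\dot Q=2A\dot A-\dot PQ .
\]
It is linear in $s$ and conserves $R$.

\begin{lemma}\label{lem:flows}
The fields $\X_s$ commute. Suppose that a path in $\WW_d$ satisfies $\dot W=[X,W]$, where $X$ is analytic in $z$ near a closed rectangle whose interior contains the roots of $P$, and $X_{12}=-k$. Then $\dot W=\X_s(W)$, with
\begin{equation}\label{eq:s}
s_j=\frac1{2\pi i}\oint\frac{2z^{j-1}k(z)}{P(z)}\,dz .
\end{equation}
\end{lemma}

\begin{proof}
Where $P$ has distinct real roots $\lambda_j$ and $A(\lambda_j)\ne0$, these roots are local coordinates on the level sets of $R$. Under $\X_s$,
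\begin{equation}\label{eq:dubrovin}
\dot\lambda_j=\frac{2k(\lambda_j)A(\lambda_j)}{P'(\lambda_j)},\qquad\text{so that}\qquad\sum_j\frac{\lambda_j^{i-1}\dot\lambda_j}{A(\lambda_j)}=s_i
\end{equation}
by the residue theorem. Since $A(\lambda_j)^2=R(\lambda_j)$, the $\X_s$ are constant fields in the coordinates $\sum_j\int^{\lambda_j}z^{i-1}dz/\sqrt R$. They commute on a non-empty open set, hence everywhere.

A Lax equation conserves $R$, and thus $\alpha$. So $\dot P$ and $\dot A$ have degree less than $d$. The equation shows that they are congruent to $-2kA$ and $-kQ$ modulo $P$, and the conservation of $R$ then fixes $\dot Q$. Only $k\bmod P$ matters, and \eqref{eq:s} gives the corresponding $s$.
\end{proof}

For the two choices \eqref{eq:k}, with $b=b(W)$, the vector $s$ is respectively
\[
\xi=e_d\qquad\text{and}\qquad\omega=e_{d-1}-\alpha e_d .
\]
Here $(e_i)$ is the standard basis of $\R^d$ and $e_0=0$.

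\subsection{Isospectral tori}

Let $E$ be a union of $d+1$ disjoint non-degenerate compact intervals. Let $R_E$ be the monic polynomial with simple roots at their endpoints, and take $\sqrt{R_E}\sim z^{d+1}$ at infinity. Let $\TT(E)$ be the set of Jacobi matrices with spectrum $E$ that are \emph{reflectionless}, meaning that every $G_{nn}(\lambda+i0)$ is purely imaginary for almost every $\lambda\in E$. We use two facts from \cite[Chs.~8, 12, 13]{Te}.
\begin{enumerate}
\item[(F1)] Equations \eqref{eq:toda} define two commuting global flows on bounded Jacobi matrices, which preserve $\TT(E)$. They read $\partial J=[B,J]$, where $B$ is the antisymmetric matrix that agrees above the diagonal with $J/2$ for $\partial_x$, and with $J^2/2$ for $\partial_t$.
\item[(F2)] The map $J\mapsto W=\sqrt{R_E}\,\hat\Sigma$ is a homeomorphism from $\TT(E)$ onto the set of $W\in\WW_d$ such that $R=R_E$ and $P$ has one root in the closure of each bounded gap of $E$. This is the parametrization by Dirichlet data.
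\end{enumerate}
Expanding at infinity gives $m(W)=m_0$ and $b(W)=b_0$. By Lemmas~\ref{lem:weyl} and \ref{lem:flows}, the two Toda flows become
\begin{equation}\label{eq:ode}
W_x=\X_\xi(W),\qquad W_t=\X_\omega(W).
\end{equation}

As $E$ varies, the matrices in (F2) fill a subset of $\WW_d$ with non-empty interior. On this subset $(m(W),b(W))$ solves \eqref{eq:mb} along \eqref{eq:ode}. That is a polynomial identity, so it holds on all of $\WW_d$. The solutions of \eqref{eq:mb} obtained in this way from solutions of \eqref{eq:ode} are the \emph{finite-gap solutions of genus $d$}.

\subsection{Angle variables}\label{sec:angles}

Suppose that the roots of $R$ consist of two simple real outer roots and, strictly between them, $d$ real pairs $c_j\pm\ell_j$ bounding disjoint closed intervals $I_j$. We allow $\ell_j$ to vanish or to be negative. Let $\bc$ collect the outer roots, the $c_j$ and the $\ell_j$. Near $I_j$ we have $R=(\ell_j^2-(z-c_j)^2)R_j$ with $R_j>0$. For $\varphi\in\R^d$, the conditions
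\[
\lambda_j=c_j-\ell_j\cos\varphi_j,\qquad A(\lambda_j)=\ell_j\sin\varphi_j\,\sqrt{R_j(\lambda_j)}
\]
define, by interpolation, a matrix $W(\bc,\varphi)\in\WW_d$ that is real-analytic in $(\bc,\varphi)$. After canceling the common factors $z-c_j$ for which $\ell_j=0$, it has the form (F2). In particular $m(W(\bc,\varphi))>0$.

By \eqref{eq:dubrovin}, and by continuity where $\ell_j\sin\varphi_j=0$, the field $\X_s$ lifts to $\dot\varphi_j=2k(\lambda_j)\sqrt{R_j(\lambda_j)}/P'(\lambda_j)$. The Abel map
\[
\Omega_i(\bc,\varphi)=\sum_j\int_0^{\varphi_j}\frac{\lambda_j^{i-1}}{\sqrt{R_j(\lambda_j)}}\,d\varphi_j',\qquad i=1,\dots,d,
\]
where $\lambda_j$ is evaluated at $\varphi_j'$, then moves at the constant velocity $s$. Its Jacobian in $\varphi$ is periodic, and it is invertible by Vandermonde's formula. So $\Omega(\bc,\cdot)$ is a bi-Lipschitz diffeomorphism of $\R^d$, locally uniformly in $\bc$, which turns the shifts by $2\pi\Z^d$ into translations. This has two consequences.

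First, $\TT(E)$ is a torus of dimension $d$ on which both flows are linear. Their velocities $\xi$ and $\omega$ are independent if $d\ge2$.

Second, $|\Omega(\bc,\varphi)-\Omega(\bc',\varphi)|\le C(1+|\varphi|)|\bc-\bc'|$. Consider two solutions of \eqref{eq:ode} whose parameters $(\bc,\varphi)$ at the point $(0,t_*)$ are at distance $\eta$. They then satisfy, locally uniformly in $\bc$,
\begin{equation}\label{eq:shear}
|W(x,t)-W'(x,t)|\le C\eta\,(1+|t-t_*|),\qquad 0\le x\le1,\quad t\in\R .
\end{equation}

\section{The long horizon limit I: eternal equilibria}\label{sec:longI}

Consider an eternal equilibrium. Its state at time $t$ determines $J(\cdot,t)$, through the left column of \eqref{eq:toda}. By (F1), the matrix $J(0,t)$ determines the whole equilibrium. The set $\EE$ is compact in $C^\infty$ by Lemma~\ref{lem:harnack}. So $\Xi(t)\mapsto J(0,t)$ is a homeomorphism onto its image, for entrywise convergence. It remains to find this image.

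\subsection{The antenna of an eternal equilibrium}

Integrate \eqref{eq:weyl} over one period. This gives $MY^-=e^\theta Y^-$ and shows that $Y^+$ is a second eigenvector of $M$. Since $\det M=1$,
\begin{equation}\label{eq:M}
M=\cosh\theta+\sinh\theta\;\Sigma,\qquad\theta(z)=\frac z2-\int_0^1mG^-dx=\frac z2-\frac\kappa z+O(z^{-2}).
\end{equation}
The function $G^-$ is the Cauchy transform of a probability measure on $[-\Lambda,\Lambda]$. Therefore $\theta$ maps $\HH$ into $\HH$, and it is real on $\R\setminus[-\Lambda,\Lambda]$.

\begin{lemma}\label{lem:antenna}
We have $\theta=\theta_K$ for an antenna $K$ of capacity $\kappa$.
\end{lemma}

\begin{proof}
The function $\cosh\theta=\Delta$ is entire. So $e^\theta=\Delta\pm\sqrt{\Delta^2-1}$, and then $\theta$, extend continuously from $\HH$ to $\R$. As $\Delta$ is real on $\R$, the curve $\theta(\R)$ lies in the tree
\[
i[0,\infty)\cup\bigcup_{j\ge0}(\R+i\pi j).
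\]
It is connected, and it runs along the real axis near $\pm\infty$. Hence $\theta(\R)=\R\cup K$, where $K$ is an antenna or $K=\{0\}$.

Inside the tree $\R\cup K$, the path $\theta([-a,a])$ is homotopic to a real segment. On the half-circle $|z|=a$ we have $\theta\approx z/2$ for large $a$. By the argument principle, every point of $\HH\setminus K$ has exactly one preimage in $\HH$. Since $\theta$ is open and $K$ has empty interior, $\theta$ is injective. It omits $K$, because a point of $K$ is a boundary value, and if it were also an interior value then nearby values would be taken twice.

The expansion \eqref{eq:M} now excludes $K=\{0\}$ and gives $\capa K=\kappa$.
\end{proof}

For any antenna $K$, the function $\Delta_K=\cosh\theta_K$ extends by reflection to a real entire function, and it determines $K$. We define $\EE_K$ as the set of states in $\EE$ with discriminant $\Delta_K$. These sets are compact, invariant and disjoint, and they cover $\EE$.

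We record the zeros of $\Delta_K^2-1=\sinh^2\theta_K$. The non-real ones have even order. A real one corresponds to a corner of $\HH\setminus K$ at a point $i\pi j$, and a corner of angle $\nu\pi/2$ gives a zero of order $\nu$. The angles add up to $\pi$ at the origin, and to $2\pi$ at $i\pi j$ for $1\le j\le h/\pi$. Counting multiplicities,
\begin{equation}\label{eq:count}
\Delta_K^2-1\ \text{ has exactly }\ 4\lfloor h/\pi\rfloor+2\ \text{ real zeros.}
\end{equation}

Let $E$ be the closure of $\{\lambda\in\R:\Delta_K^2(\lambda)<1\}$. Each non-zero arm produces a bounded gap of $E$, except that the two top arms of a flat-topped antenna share one gap. So $E$ has $d(K)$ bounded gaps. Its endpoints are the zeros of odd order, and therefore $\sinh\theta_K/\sqrt{R_E}$ is entire. There is no real zero outside $E$, unless $K$ is flat-topped. In that case there is one, the point $z_0$ where $\theta_K(z_0)=ih$.

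\subsection{The torus of an antenna}

Take a state in $\EE_K$. By \eqref{eq:M}, $\Sigma=(M-\Delta)/\sinh\theta$, and $M-\Delta$ is entire and real on $\R$.

Off $E\cup\{z_0\}$, the boundary values of $\sinh\theta$ are real and non-zero. So $G_{00}$ and $G_{-1,-1}$ continue analytically across this part of the real axis. The basis vectors at sites $0$ and $-1$ are jointly cyclic, so $J$ has no spectrum there. Almost everywhere on $E$, the boundary values of $\sinh\theta$ are purely imaginary, and those of $G_{00}$ are purely imaginary and non-zero. The same holds for each $G_{nn}$, because the transforms share the discriminant. We conclude that either $J\in\TT(E)$, or $K$ is flat-topped and $J$ has spectrum $E\cup\{z_0\}$.

\begin{lemma}\label{lem:converse}
If $\capa K=\kappa$, every $J\in\TT(E)$ comes from a state in $\EE_K$.
\end{lemma}

\begin{proof}
Run the two Toda flows from $J$. This gives a positive solution $(\Phi,\Gamma)$ of \eqref{eq:NLS} on $\R^2$, and we must show that it is periodic. Fix $(x,t)$ and put
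\[
Z(z)=M(x,t;z)\big(\cosh\theta_K-\sinh\theta_K\,\Sigma(x,t;z)\big).
\]
This matrix is entire, by (F2) and because $\sinh\theta_K/\sqrt{R_E}$ is entire. For large $|z|$, \eqref{eq:weyl} gives
\[
Z\,Y^\mp(x)=\exp\Big[\pm\Big(\frac z2-\theta_K-\int_x^{x+1}mG^\mp\Big)\Big]\,Y^\mp(x+1).
\]
As $z\to\infty$, the exponentials tend to $1$ and the vectors $Y^-,Y^+$ tend to the standard basis. So $Z$ tends to the identity, and by Liouville's theorem it equals the identity.

It follows that both exponentials equal $1$ and that $Y^\mp(x+1)=Y^\mp(x)$. At order $1/z$, these identities say that $\int_x^{x+1}m=\capa K$ and that $\Phi$ and $\Gamma$ are $1$-periodic. Finally, $Z=1$ gives $\Delta=\Delta_K$.
\end{proof}

We let $\TT_K\subset\EE_K$ be the set of states corresponding to $\TT(E)$. Part (a) of Theorem~\ref{th:class} now follows from section~\ref{sec:angles}. Indeed, on a stationary or traveling wave $J_t$ would be a constant multiple of $J_x$, which is excluded when $\xi$ and $\omega$ are independent.

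\subsection{Flat-topped antennas}

To prove part (b), suppose that $J$ has the eigenvalue $z_0$. It is simple. By (F1), a real normalized eigenvector $\psi$ can be chosen to evolve by $\partial\psi=B\psi$. The function $F=\sum_{n\ge0}\psi_n^2$ takes values in $[0,1]$ and is $1$-periodic in $x$. It satisfies (see the appendix)
\begin{equation}\label{eq:F}
F_t-2z_0F_x=m\,(\psi_0^2+\psi_{-1}^2).
\end{equation}
The integral of the right hand side over $[0,1]\times\R$ is therefore at most $1$. As $m$ is bounded below and $\psi$ is uniformly Lipschitz in $(x,t)$, we get $\psi_0^2+\psi_{-1}^2\to0$ as $t\to\pm\infty$.

This quantity is the residue of $G_{00}+G_{-1,-1}$ at $z_0$. The residue passes to the limit, since $z_0$ is at a fixed distance from the rest of the spectrum. An eigenvector cannot vanish at two consecutive sites, so no limit point of the orbit has the eigenvalue $z_0$. All limit points lie in $\EE_K$, and hence in $\TT_K$. This completes the proof of Theorem~\ref{th:class}.

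\subsection{Proof of Theorem~\ref{th:turn}}

Suppose that the statement fails for some $\eps$, along a sequence of equilibria with boundary layers $\tau_i\to\infty$ and horizons $T_i\ge2\tau_i$. Recentered at $T_i/2$, a subsequence converges to an eternal equilibrium. Let $K$ be its antenna, so that the discriminants converge to $\Delta_K$.

For this $K$, the conclusion fails at some times $t_i\in[\tau_i,T_i-\tau_i]$. Recentered at $t_i$, a further subsequence converges in $C^\infty_{\rm loc}$ to an eternal equilibrium. The discriminant is conserved in time, so this limit has discriminant $\Delta_K$ and lies in $\EE_K$. This is a contradiction.\qed

\section{The long horizon limit II: exponential estimates}\label{sec:longII}

The discriminants $\Delta_K$ with $\capa K=\kappa$ form a compact set for locally uniform convergence. By Lemma~\ref{lem:harnack}, the discriminant of an equilibrium approaches this set as $T\to\infty$, uniformly over equilibria. By a finite covering, it is enough to fix $K$ and to treat large $T$ and $\Delta$ close to $\Delta_K$, with constants depending on $K$. For Theorem~\ref{th:exp}(b) we only have to cover the discriminants of a compact set of states at distance at least $\delta$ from the critical ones, so there $K$ is not critical.

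Throughout, $\rho(t)\ge\tau_*$ with $\tau_*$ large. We use the Jacobi matrix with $N=\lfloor(\rho(t)-1)/\tau\rfloor-1$. The error in Lemma~\ref{lem:weyl} is then $O(\eps)$, where
\[
\eps=\eps(t)=e^{-\gamma_0\rho(t)}
\]
for some $\gamma_0>0$. It suffices to prove \eqref{eq:exp} in the uniform norm. Indeed, both solutions will have bounded derivatives of all orders, and interpolation only reduces $\gamma$.

\subsection{The monodromy is almost polynomial}

Put $d=2\lfloor h/\pi\rfloor\le2\sqrt\kappa/\pi$. Choose two open rectangles $\DD'\Subset\DD$, symmetric about the real axis and containing $[-\Lambda,\Lambda+2\kappa+2]$. Take them so thin that $\overline\DD$ contains no non-real zero of $\Delta_K^2-1$.

By \eqref{eq:count} and Rouch\'e's theorem, $\Delta^2-1$ has $2d+2$ zeros in $\overline\DD$, all close to $[-\Lambda,\Lambda]$. Write
\[
\Delta^2-1=R\,S^2,
\]
where $R$ is the monic real polynomial with these zeros, and $S$ is analytic on $\overline\DD$, non-vanishing, and positive on the real axis. Neither $R$ nor $S$ depends on $(x,t)$. Define
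\[
\widetilde W=\frac{\hat M-\Delta}{S}=\begin{pmatrix}\widetilde A&-\widetilde P\\ \widetilde Q&-\widetilde A\end{pmatrix}.
\]
This matrix is analytic on $\overline\DD$ and $1$-periodic in $x$. It satisfies $\widetilde A^2-\widetilde P\widetilde Q=R$, and it solves exactly two Lax equations with the entries \eqref{eq:k}.

We claim that
\begin{equation}\label{eq:contour}
\widetilde W=\sqrt R\,\hat\Sigma+O(\eps)\qquad\text{on }\overline\DD\setminus\DD' .
\end{equation}
Normalize $\Gamma=1$ at the point $(x,t)$ considered. The vectors $Y^\mp$ are periodic in $x$, so \eqref{eq:weyl} and Duhamel's formula give
\[
MY^\mp=e^{\pm\theta^\mp}Y^\mp+O(\eps),\qquad\theta^\mp=\frac z2-\int_0^1mG^\mp dx .
\]
These two vectors are uniformly independent. Hence $M=f_0+f_1\Sigma+O(\eps)$, with $2f_0=e^{\theta^-}+e^{-\theta^+}$ and $2f_1=e^{\theta^-}-e^{-\theta^+}$. Taking the trace and the determinant yields $f_0=\Delta+O(\eps)$ and $f_1^2=RS^2+O(\eps)$. So $f_1=\pm S\sqrt R+O(\eps)$, with a constant sign on the connected set $\overline\DD\setminus\DD'$. The sign is $+$, because $\theta^\mp>0$ at the right real end of $\DD$. This proves \eqref{eq:contour}.

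The matrix $\sqrt R\,\hat\Sigma$ is analytic outside $\DD'$, and its polynomial part $W^\sharp$ at infinity is a bounded element of $\WW_d$. Apply Cauchy's formula on $\partial\DD$ to both sides of \eqref{eq:contour}. We obtain
\begin{equation}\label{eq:poly}
\widetilde W=W^\sharp+O(\eps)\qquad\text{on }\overline{\DD'} .
\end{equation}
Thus $\sqrt R\,\hat\Sigma=W^\sharp+O(\eps)$ on $\partial\DD'$. Comparing Laurent coefficients at infinity gives $(m(W^\sharp),b(W^\sharp))=(m,b)+O(\eps)$.

\subsection{Reduction to a finite dimensional system}

An error of size $\eps$ transverse to the level sets of $R$ could grow quickly. We therefore replace $W^\sharp$ by a matrix that lies exactly on such a level set.

The function $\sqrt R\,G_{00}$ has no zero outside $\DD'$, behaves as $z^d$ at infinity, and is bounded away from zero on $\partial\DD'$. By Rouch\'e's theorem, $\widetilde P$ and $P^\sharp$ each have $d$ zeros in $\DD'$. Let $P$ be the monic polynomial with the same zeros as $\widetilde P$ in $\DD'$. Expressing the power sums of the zeros as contour integrals gives $P=P^\sharp+O(\eps)$, and so
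\[
\chi:=\widetilde P/P=1+O(\eps)\qquad\text{on }\overline{\DD'} .
\]
Let $A$ be the polynomial of degree $d+1$ that is congruent to $\widetilde A$ modulo $P$ and has the same two leading coefficients as $\sqrt R$. Then $Q=(A^2-R)/P$ is a polynomial of degree at most $d$.

We have defined a matrix $W(x,t)\in\WW_d$ with $A^2-PQ=R$. Remainders modulo $P$ are given by contour integrals. So $W$ is smooth in $(x,t)$ and $1$-periodic in $x$, and \eqref{eq:poly} gives $W=W^\sharp+O(\eps)$. Moreover
\[
W=H\widetilde WH^{-1},\qquad H=\begin{pmatrix}1&0\\(A-\widetilde A)/P&\chi\end{pmatrix},
\]
where $H$ is analytic and invertible on $\overline{\DD'}$. Hence $W$ satisfies exact Lax equations, in which the function $k$ of \eqref{eq:k} is replaced by $k/\chi$. Lemma~\ref{lem:flows} gives
\begin{equation}\label{eq:reduced}
W_x=\X_{s^x}(W),\quad W_t=\X_{s^t}(W),\qquad s^x=\xi+O(\eps),\quad s^t=\omega+O(\eps).
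\end{equation}

The errors are now directed along commuting fields, and they can be integrated. With $t_*=T/2$, put
\[
\zeta(x,t)=\int_{t_*}^t\big(s^t(0,t')-\omega\big)\,dt'+\int_0^x\big(s^x(x',t)-\xi\big)\,dx' .
\]
Since $\eps$ grows exponentially away from $t_*$, we have $\zeta=O(\eps(t))$ for $0\le x\le1$. As $W$ is bounded, we may define
\[
W^\circ(x,t)=\exp(-\X_{\zeta(x,t)})\,W(x,t)=W(x,t)+O(\eps).
\]
By commutativity and \eqref{eq:reduced}, $W^\circ_x=\X_\xi(W^\circ)$ everywhere, and $W^\circ_t=\X_\omega(W^\circ)$ on the line $x=0$. By commutativity again, the second equation holds everywhere.

So $\Xi^\circ=(m(W^\circ),b(W^\circ))$ is a finite-gap solution of genus $d$, and $\Xi^\circ=\Xi+O(\eps)$. This proves Theorem~\ref{th:exp}(a).

\subsection{Non-critical antennas}

Suppose now that $h\notin\pi\Z$. The real zeros of $\Delta_K^2-1$ are then arranged as in section~\ref{sec:angles}. There are two simple outer zeros, and one interval $I_j$ for each of the $d$ possible arms, reduced to a point when the arm is absent. Call the corresponding parameter $\bc_K$.

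For $T$ large and $\Delta$ close to $\Delta_K$, the state $\Xi(t_*)$ is close to $\EE_K=\TT_K$. By \eqref{eq:M} and (F2), the matrix $W_*=W^\circ(0,t_*)$ is then close to the set $\{W(\bc_K,\varphi):\varphi\in\R^d\}$. Its polynomial $P$ therefore has one simple real root $\lambda_j$ near each $I_j$. Near $I_j$, the polynomial $R$ is a real quadratic polynomial with negative leading coefficient times a positive factor, and $R(\lambda_j)=A(\lambda_j)^2\ge0$. So the two roots of this quadratic are real and enclose $\lambda_j$. Consequently $W_*=W(\bc,\varphi)$ for some $\varphi$ and some $\bc$ close to $\bc_K$.

It remains to restore exact periodicity and the exact mass. Let $W^{(x)}=\exp(x\X_\xi)W(\bc,\varphi)$, and consider the real-analytic map
\[
\mathcal F(\bc,\varphi)=\Big(W^{(1)}-W^{(0)},\ \int_0^1b(W^{(x)})\,dx,\ \int_0^1m(W^{(x)})\,dx-\kappa\Big).
\]
It is periodic in $\varphi$, and it vanishes for $\bc=\bc_K$ by Lemma~\ref{lem:converse}. At our point $(\bc,\varphi)$ we have $\mathcal F=O(\eps(t_*))$, because the matrix $W(x,t_*)$ is periodic in $x$ and $\Xi$ is an equilibrium.

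We use the \L ojasiewicz inequality \cite{BM}: on a compact subset of its domain, the distance to the non-empty zero set of a real-analytic map $\mathcal F$ is at most $C|\mathcal F|^\beta$, for some $\beta\in(0,1]$. It provides a zero $(\bc',\varphi')$ of $\mathcal F$ within distance $C\eps(t_*)^\beta$ of $(\bc,\varphi)$.

By section~\ref{sec:angles}, the solution of \eqref{eq:ode} through $W(\bc',\varphi')$ is global and quasi-periodic, with $m>0$. It is $1$-periodic in $x$, with $\int b=0$ and $\int m=\kappa$. It is therefore an eternal equilibrium. By \eqref{eq:shear}, its distance to $W^\circ$ is at most
\[
C(1+T)\,e^{-\beta\gamma_0T/2}\le C'\eps(t)^{\beta/2}.
\]
This proves Theorem~\ref{th:exp}(b).\qed

\subsection{Discussion}

Theorem~\ref{th:exp}(a) is an exact counterpart, on the circle, of the variational reduction of \cite{USG}. For $\pi^2<\kappa<4\pi^2$ the genus is at most two. The Gaussian ansatz also has two degrees of freedom, the position and the width of the group. Each time $\sqrt\kappa$ crosses a multiple of $\pi$, two more degrees of freedom become available. On the tori of dimension at least two the shape of the density keeps changing, so breathing equilibria exist for every $\kappa>\pi^2$. Each of them is an equilibrium of the finite horizon game for its own initial and final data, so none can be removed from the list of turnpikes.

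The non-uniform stationary states have flat-topped antennas. Indeed, for such a state $\Phi\Gamma_x-\Gamma\Phi_x$ is constant in $x$, and the constant vanishes because $\Gamma/\Phi$ is periodic. So $\Phi$ and $\Gamma$ are proportional. Exchanging them changes $\Delta(z)$ into $\Delta(-z)$, and thus $K$ is symmetric. Theorem~\ref{th:class} forces $d(K)=1$, and a symmetric antenna with $d(K)=1$ is flat-topped. Near these states, and near the other critical antennas, Theorems~\ref{th:turn} and \ref{th:exp}(a) apply. We have not proved there that the exponential approximation can be chosen eternal.

\section{Conclusion}

We have described the long horizon behavior of all equilibria of the attractive quadratic game with linear local coupling on a circle. The stationary turnpike of monotone games survives globally up to $gL=\pi^2\mu\sigma^4$. Beyond this value it is replaced by a compact family of invariant tori and their homoclinic orbits, labeled by antennas. The initial density and the final cost affect the middle of the game through finitely many numbers, up to exponentially small errors.

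The proof uses the linear coupling, the single space dimension and the absence of an external potential. Two natural questions remain. One is to determine which antennas are reached from given boundary data. The other is to find which tori persist when an external potential destroys integrability.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Elementary identities}

\emph{The B\"acklund transformation.} With $w=b_x+m$, equations \eqref{eq:mb} give $w_t=w_{xx}+2(bw)_x$, which is \eqref{eq:w}. Then
\begin{align*}
(\partial_t-\partial_x^2)(w\Gamma)&=\Gamma\,(2mw+w_t-w_{xx}-2bw_x)=2w\,(w\Gamma),\\
-(\partial_t+\partial_x^2)\Gamma^{-1}&=(2b_x+2m)\,\Gamma^{-1}=2w\,\Gamma^{-1}.
\end{align*}
So \eqref{eq:backlund} solves \eqref{eq:NLS} with density $w$. Its function $w^-$ is $-b_x+w=m$, which gives the inverse transformation.

\emph{The Lax pair.} The diagonal of $U_t-V_x+[U,V]$ vanishes identically. The off-diagonal entries are $-\Gamma_t+\Gamma_{xx}+2m\Gamma$ and $\Phi_t+\Phi_{xx}+2m\Phi$. Using $\Phi_{n+1}=1/\Gamma_n$ and $\partial_x\Phi_n=-b_{n-1}\Phi_n$, one finds
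\begin{align*}
U_{n+1}D_n-D_nU_n&=-\begin{pmatrix}m_{n+1}-m_n&b_n\Gamma_n\\ b_n/\Gamma_n&0\end{pmatrix},\\
V_{n+1}D_n-D_nV_n&=-\begin{pmatrix}m_{n+1}(b_{n+1}+b_n)-m_n(b_n+b_{n-1})&\beta_n\Gamma_n\\ \beta_n/\Gamma_n&0\end{pmatrix},
\end{align*}
where $\beta_n=b_n^2+m_n+m_{n+1}=\partial_t\log\Gamma_n$. This is \eqref{eq:D}.

\emph{The eigenvector identity.} As $B$ is antisymmetric, $\partial F=2\sum_{n\ge0>j}B_{nj}\psi_n\psi_j$. Hence $F_x=-a_0\psi_0\psi_{-1}$ and
\[
F_t=-a_0\big[(b_0+b_{-1})\psi_0\psi_{-1}+a_1\psi_1\psi_{-1}+a_{-1}\psi_0\psi_{-2}\big].
\]
Substituting $a_1\psi_1=(z_0-b_0)\psi_0-a_0\psi_{-1}$ and $a_{-1}\psi_{-2}=(z_0-b_{-1})\psi_{-1}-a_0\psi_0$ gives \eqref{eq:F}.

\end{document}
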